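\documentclass[12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{axiom}[lemma]{Axiom}
\theoremstyle{remark}
\newtheorem*{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{Prob}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Concavity and the Absence of Phase Transitions in Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Campbell showed that the Gibbs equilibrium of a Cournot oligopoly with linear
demand and uniformly distributed goods has no phase transition. We extend this to
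potential games with decisions in a bounded interval, under three assumptions: the
potential is concave; it is analytic with bounded marginal payoffs; and its second
derivatives are dominated by a kernel of bounded mass that falls off with distance
in a space of subexponential growth. At every positive temperature, the partition
function then has a zero-free neighborhood that does not depend on the number of
agents. Strict concavity, weak coupling, finite range and pairwise interaction are
not required. For the Cournot model with local competition and quadratic costs in
two or more dimensions, concavity is the exact threshold for the absence of a
transition. Finally, in monotone games with bounded total influence, which need not
have a potential, noisy gradient play relaxes at a rate independent of the number
of agents.
\end{abstract}

\maketitle

\section{Introduction}

In models of noisy directional learning \cite{AGH}, each agent moves her decision
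toward higher payoff and makes random errors along the way. Campbell \cite{C}
observed that in a potential game \cite{MS} such play settles into the Gibbs measure
of the potential, with the size of the errors acting as a temperature. One can
therefore ask whether a large market has phase transitions. The main calculation of
\cite{C} answers this for the Cournot oligopoly with linear demand and constant
marginal cost. The infinite-agent free energy is found by a saddle point method,
and there is no transition at any temperature. The method needs the price to depend
on total output alone. For markets with increased local competition, a transition
is predicted in \cite{C} but not proved.

We will show that the Cournot result is an instance of a general theorem about
diminishing returns. Suppose that decisions lie in a bounded interval, that the
potential is concave and uniformly analytic, and that the influence of other agents
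is bounded in total and falls off with distance in a space of subexponential growth.
Then at every positive temperature the partition function stays nonzero under small
complex analytic perturbations of the potential, uniformly in the number of agents
(Theorem~\ref{T:main}). In particular, every limiting free energy is real analytic.
Nearest-neighbor, power-law and market-wide interactions may all be present at once,
and a single term of the potential may involve any number of agents.

The closest earlier result is due to Klartag \cite{K}. He proved a dimension-free
logarithmic Sobolev inequality for measures $e^{-\psi}$ on a cube, with $\psi$ convex
and of bounded pure second derivatives, and he suggested that it be applied to
lattice spins. His inequality bounds the second derivative of the free energy in an
external field. For an interaction of fixed finite range on $\Z^d$, the theory of
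\cite{SZ,DS} leads from such inequalities to complete analyticity, and we claim no
novelty for that case. The constants of that theory depend on the range, so it does
not reach even the model of \cite{C}. Nor does concavity suffice by itself:
Example~\ref{Ex:tree} satisfies Klartag's hypotheses and violates our conclusion.

Analyticity has also been derived from mixing properties in other settings. Ott
\cite{O} treats the Ising model, G\"obel et al.\ \cite{GJ} treat repulsive point
processes with exponentially decaying interactions, and Shao and Shi \cite{SS}
start from coupling independence. A direct approach to convex unbounded spin
systems, through Witten Laplacians, was proposed by Lo \cite{L}.

Our proof has three steps. A change of variable in each decision makes the Gibbs
measure uniformly log-concave. This puts into analytic form Klartag's insight that
the faces of a cube can replace strict convexity. Next, a family of weights turns
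Euclidean contraction into contraction for each single agent. Here we adapt the
commutator method for Wiener's lemma \cite{Sj,Su}. Finally, the Langevin dynamics of
the new variables is run with a complex potential, an idea of Parisi \cite{P} and
Klauder. The first two steps keep this process near real space for all time, and
that excludes zeros of the partition function.

Two further results accompany the theorem. For the locally competitive Cournot model
in dimension at least two, we find exactly which quadratic costs permit a transition
(Theorem~\ref{T:local}). Constant marginal cost is among them, which confirms the
prediction of \cite{C} in those dimensions. We also extend the equilibration result
of \cite{C} to monotone games with bounded total influence, with a rate that does
not depend on the number of agents (Theorem~\ref{T:dyn}). No potential is needed
there, so large oligopolies with smooth, strictly decreasing nonlinear demand are
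covered, provided that the slope of demand does not vanish.

\section{Concave Potential Games and Axioms}\label{S:axioms}

The $n$ agents form a finite subset $\Lambda$ of a countable metric space $X$ whose
closed balls $B(i,R)$ are finite. Agent $i$ chooses $q_i$ from a bounded interval.
After an affine change of units, the set of configurations is
$\Omega=[-1,1]^\Lambda$. The payoffs $u_i$ have a real potential $V$, meaning that
$\partial_iu_i=\partial_iV$, and we normalize $V(0)=0$. The Gibbs measure at inverse
temperature $\beta$ has density proportional to $e^{\beta V}$ on $\Omega$. We write
$\bar q=n^{-1}\sum_iq_i$.

\begin{axiom}[diminishing returns]\label{A:concave}
The potential $V$ is concave on $\Omega$.
\end{axiom}

The Hessian may be very degenerate. For the collusive Cournot potential of \cite{C}
it has rank one.

Fix $0<r\le1$ and let $\D=\{z\in\mathbb{C}:\dist(z,[-1,1])<r\}$. For a holomorphic
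function $\Psi$ on $\D^\Lambda$, put
\[
\|\Psi\|'=\max_{i\in\Lambda}\,\sup_{\D^\Lambda}|\partial_i\Psi| .
\]

\begin{axiom}[analytic payoffs]\label{A:analytic}
The potential extends holomorphically to $\D^\Lambda$, and $\|V\|'\le K$.
\end{axiom}

This bounds the marginal payoffs only. The potential itself is typically of order
$n$, and $K$ need not be small.

\begin{definition}
Take ranges $0=R_0<R_1<\dots<R_m$. Let $M_t(i,j)=1/|B(i,R_t)|$ for $j\in B(i,R_t)$,
and $M_t(i,j)=0$ otherwise. A \emph{falloff kernel} is a sum
\[
A=\sum_{t=0}^m\rho_tM_t,\qquad \rho_t\ge0,\qquad\sum_t\rho_t\le K,
\]
such that $X$ grows subexponentially on each range used. This means that, for some
finite function $\Gamma$,
\begin{equation}\label{E:growth}
\sum_{j\in X}e^{-\eta\dist(i,j)/R_t}\le\Gamma(\eta)\,|B(i,R_t)|
\qquad(i\in X,\ 1\le t\le m,\ \eta>0).
\end{equation}
When $X=\Z^d$, we also allow an additional term $J(i-j)$, where $J\ge0$ and
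$\sum_t\rho_t+\sum_xJ(x)\le K$.
\end{definition}

On $\Z^d$ and on discrete tori we use the maximum metric. There
$|B(i,kR)|\le(2k+1)^d|B(i,R)|$ for all $R>0$ and all integers $k\ge1$, so
\eqref{E:growth} holds with $\Gamma$ depending only on $d$. More generally, it holds
for all ranges when counting measure is doubling. It holds for bounded ranges on any
graph of uniformly subexponential growth.

\begin{axiom}[falloff]\label{A:falloff}
There is a falloff kernel $A$ with $|\partial_i\partial_jV|\le A(i,j)$ on $\Omega$.
\end{axiom}

The \emph{data} of the game are $K$, $r$ and $\Gamma$, together with $d$ and $J$ if
that term is used. The number of agents, the number of ranges and the ranges
themselves are not part of the data. For a complex perturbation $\Psi$, let
\[
\mathcal Z(\Psi)=\int_\Omega e^{\beta V+\Psi}\,dq,\qquad
\br f_\Psi=\frac1{\mathcal Z(\Psi)}\int_\Omega f\,e^{\beta V+\Psi}\,dq .
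\]
The following is our main result. It is proved, along with its corollary, in
Appendix~\ref{S:appA}.

\begin{theorem}\label{T:main}
Assume Axioms \ref{A:concave}--\ref{A:falloff}, and let $0<\beta_0<\infty$. There is
an $\epsilon>0$, depending only on $\beta_0$ and the data, with the following
property. If $0\le\beta\le\beta_0$ and $\Psi$ is holomorphic on $\D^\Lambda$ with
$\|\Psi\|'\le\epsilon$, then
\[
\mathcal Z(\Psi)\ne0
\qquad\text{and}\qquad
|\br f_\Psi|\le\sup_{\D^\Lambda}|f|
\]
for every bounded holomorphic function $f$ on $\D^\Lambda$.
\end{theorem}

The temperature, the individual costs and the couplings can thus be made complex
simultaneously. To state the consequences, define the free energy
\[
F_n(\beta,h)=\frac1{\beta n}\ln\int_\Omega
\exp\Big[\beta V(q)+\beta h\sum_iq_i\Big]dq .
\]
In an oligopoly, $h$ is a shift in demand.

\begin{corollary}\label{C:main}
Assume Axioms \ref{A:concave}--\ref{A:falloff}.
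\begin{enumerate}
\item[(i)] For any sequence of games with the same data, the free energies have a
locally uniformly convergent subsequence. Every such limit is real analytic on
$(0,\infty)\times\R$, and all derivatives converge.
\item[(ii)] In the Gibbs measure, $\sum_j|\Cov(q_i,q_j)|\le2/\epsilon$ for every $i$
and every $\beta\le\beta_0$.
\item[(iii)] Consider an absolutely summable interaction on $\Z^d$. Suppose that for
every finite $\Lambda$ and all frozen decisions outside $\Lambda$, the resulting
potential satisfies the axioms with the same data and with $A(i,j)=J(i-j)$. Then
the infinite-agent Gibbs state is unique for every finite $\beta$.
\end{enumerate}
\end{corollary}

\section{Example: Cournot Oligopoly with Falloff and Local Competition}

We begin with two families of markets to which the theorem applies, and one to which
it does not.

\begin{example}[Power-Law Distribution of Goods]
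Let $\Lambda\subset\Z^d$ be a cube of side $L$. Firm $i$ has constant marginal cost
$c$ and faces the price $a-\sum_jB_{ij}q_j$, where $b>0$, $w\ge0$, $|\cdot|$ is the
Euclidean norm, and
\[
B_{ij}=\frac bS\,(1+|i-j|^2)^{-w/2},\qquad
S=\sum_{|x|_\infty\le L}(1+|x|^2)^{-w/2}.
\]
Dividing by $S$ keeps prices bounded. A potential is
\[
V=(a-c)\sum_iq_i-\frac12\sum_{i,j}B_{ij}q_iq_j-\frac12\sum_iB_{ii}q_i^2 .
\]
It is concave, since $(1+|x|^2)^{-w/2}$ is a mixture of Gaussians or a constant.
Replacing $|i-j|$ by $|i-j|_\infty$ gives a majorant that decreases with distance,
and hence is a sum of averages over balls. Its mass is at most $bd^{w/2}$, and is
also at most $bC(d)$ when $w\ge d+1$. So there is no phase transition for any
$w\ge0$, and $\epsilon$ depends on neither $L$ nor $w$. The case $w=0$ is the
oligopoly solved in \cite{C}.
\end{example}

\begin{example}[Collusion With Nonlinear Demand]
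On a torus, let the market at $k$ be supplied by the firms within distance $R$, with
average supply $s_k$. Suppose the cartel earns $V=\sum_kU(s_k)$, where $U$ is concave
and is analytic near $[-1,1]$. Then $\partial_i\partial_jV$ vanishes beyond distance
$2R$ and is bounded by $\sup|U''|/|B(i,R)|$. The axioms hold with data independent
of $R$, although each term of $V$ involves $|B(i,R)|$ firms.
\end{example}

\begin{example}[A Hierarchy of Firms]\label{Ex:tree}
The growth condition \eqref{E:growth} cannot be dropped. On the rooted tree of depth
$N$ with $k$ children at each inner vertex, take $\beta=1$ and
\[
V=-\sum_iq_i^2+k^{-1/2}\sum_{\br{i,j}}q_iq_j ,
\]
where $\br{i,j}$ runs over edges. For a parent $i$ and child $j$ we have
$k^{-1/2}q_iq_j\le q_i^2/(2k)+q_j^2/2$, so $V$ is concave. All hypotheses except
\eqref{E:growth} hold uniformly in $N$.

The Gibbs measure is a Markov chain down the tree. Given that her parent chooses $s$,
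an agent chooses $t$ with density proportional to $e^{-t^2+st/\sqrt k}$ times at most
$k$ factors $\E e^{t\xi/\sqrt k}$. Each $\xi$ is symmetric with $|\xi|\le1$, so each
factor lies in $[1,e^{1/(2k)}]$. The log-density therefore oscillates by less than
$4$, and the variance is at least $v=e^{-4}/3$. The same holds at the root. If
$f'\ge\theta\ge0$, then
\[
\frac d{ds}\E[f(t)\mid s]=k^{-1/2}\Cov(f(t),t\mid s)\ge\theta v/\sqrt k .
\]
By iteration, the covariances of the root with the $k^N$ leaves sum to at least
$v(v\sqrt k)^N$. For $k>v^{-2}$ this is unbounded, so the conclusions of
Corollary~\ref{C:main}(ii) and Theorem~\ref{T:main} fail.
\end{example}

We now turn to local competition. On the torus $(\Z/L\Z)^d$, with $n=L^d$, consider
the potential (including the demand shift)
\begin{equation}\label{E:local}
-\frac bn\Big(\sum_iq_i\Big)^2+h\sum_iq_i
+\delta\sum_{\br{i,j}}q_iq_j-\gamma\sum_iq_i^2 ,
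\end{equation}
where $\br{i,j}$ runs over lattice edges. The $\delta$ term is the local competition
of \cite{C}, and $\gamma\ge0$ is a quadratic cost. Changing the interval of outputs
multiplies $b,\delta,\gamma$ by a common factor and changes $h$ affinely, so nothing
is lost by using $[-1,1]$. Let $F^b(\beta,h)$ be the limit of the free energy as
$L\to\infty$.

\begin{theorem}\label{T:local}
Let $d\ge2$, $b>0$, $\delta>0$ and $\gamma\ge0$. The limits $F^b$ and $F^0$ exist, and
\begin{equation}\label{E:envelope}
F^b(\beta,h)=\min_{y\in\R}\Big\{F^0(\beta,h-y)+\frac{y^2}{4b}\Big\}.
\end{equation}
If $\gamma\ge d\delta$, then $F^b$ is real analytic on $(0,\infty)\times\R$. If
$\gamma<d\delta$, then for all sufficiently large $\beta$ the function
$h\mapsto F^b(\beta,h)$ is not real analytic on $\R$.
\end{theorem}

The condition $\gamma\ge d\delta$ says exactly that \eqref{E:local} is concave on all
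large tori. Analyticity, including the borderline case $\gamma=d\delta$, comes from
Theorem~\ref{T:main}. The remaining assertions use classical methods and are proved
in Appendix~\ref{S:appB}. In particular, when marginal cost is constant, any
$\delta>0$ produces a transition, however large $b$ is.

\section{Example: Games Without a Potential}

An oligopoly with nonlinear demand has no potential in the above sense, but the
dynamics of \cite{C} still makes sense. With $G_i=\partial_iu_i$ and noise level
$\nu>0$, it reads
\begin{equation}\label{E:dyn}
dq_i=G_i(q)\,dt+\nu\,dW_i+d\ell_i .
\end{equation}
The $W_i$ are independent Wiener processes. The reflection term $\ell_i$ is
continuous and of bounded variation; it increases only when $q_i=-1$ and decreases
only when $q_i=1$. For Lipschitz $G$ there is a unique strong solution \cite{T}.
When $G=\nabla V$, the stationary state is the Gibbs measure with $\beta=2/\nu^2$.

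The counterpart of concavity is \emph{monotonicity} (cf.\ \cite{R}):
\[
(G(x)-G(y))\cdot(x-y)\le0\qquad(x,y\in\Omega).
\]
Without noise this does not force convergence. If $G$ is linear and antisymmetric,
for instance, play near the origin keeps a constant distance from it.

\begin{theorem}\label{T:dyn}
Let $G\in C^1(\Omega)$ be monotone, with $|\partial_jG_i|\le A(i,j)$ for a matrix $A$
whose row and column sums are at most $K$. Put $\tau=1/(5K)$ and
$p=\Prob(\xi>5\sqrt K/\nu)$, where $\xi$ is standard normal. Let $q,q'$ solve
\eqref{E:dyn} from $x,y\in\Omega$ with the same noise.
\begin{enumerate}
\item[(i)] We have
$\E\|q(t)-q'(t)\|_2^2\le(1-p/2)^{\lfloor t/\tau\rfloor}\|x-y\|_2^2$. There is a
unique stationary state $\pi$. For $t\ge\tau$, the total variation distance from the
law of $q(t)$ to $\pi$ is at most
\[
\nu^{-1}\sqrt{5Kn}\,(1-p/2)^{(\lfloor t/\tau\rfloor-1)/2}.
\]
\item[(ii)] Adding $h$ to every $G_i$ changes the stationary mean of $\bar q$ by at
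most $4\tau|h|/p$.
\item[(iii)] If $A$ is also the restriction to $\Lambda$ of a falloff kernel, then
\[
\max_i\E|q_i(t)-q_i'(t)|^2\le C(1-p/2)^{\lfloor t/\tau\rfloor},
\]
where $C$ depends only on $\nu$ and the data.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{S:appC}. Parts (i) and (ii) hold on every network:
equilibrium is reached in time $O(\ln n)$, and average output cannot jump as demand
varies. In the potential case, a dimension-free rate already follows from \cite{K}.
Without a potential, Eberle \cite{E} obtains such rates for weak interactions,
whereas here $K/\nu^2$ is arbitrary. The idea that boundary visits contract a
synchronous coupling is familiar for reflected Brownian motion with constant drift;
see \cite{BB}.

\begin{example}[Cournot Oligopoly With Nonlinear Demand]
Let outputs lie in $[0,1]$ and let $u_i=q_iP(\bar q)-C_i(q_i)$. Assume that $P$ and
the $C_i$ are $C^2$, with $P'<0$ on $[0,1]$ and $0\le C_i''\le C$. For $z\in\R^n$ and
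$s=\sum_iz_i$,
\[
z\cdot DG\,z=\frac{P'}n\big(s^2+\|z\|_2^2\big)+\frac{P''}{n^2}(q\cdot z)s
-\sum_iC_i''z_i^2 .
\]
Since $|(q\cdot z)s|\le\sqrt n\,(s^2+\|z\|_2^2)/2$, the game is monotone as soon as
$\max|P''|\le2\sqrt n\min|P'|$. The diagonal entries of $DG$ are bounded and the
others are $O(1/n)$. After a change of units, all of Theorem~\ref{T:dyn} applies for
large $n$, with constants independent of $n$.
\end{example}

\section{Conclusion}

The absence of a phase transition in the Cournot model does not depend on that model
being solvable. Under the analyticity and falloff axioms, it follows from concavity
of the potential and bounded capacities. The lattice model \eqref{E:local} shows that
an arbitrarily small loss of concavity can produce a transition at low temperature,
and the tree shows that some restriction on the network is needed.

Our arguments use a continuum of decisions, so they do not address the discrete
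minority game of \cite{C}. They also leave out nonsummable power laws that are not
normalized. For monotone games without a potential we have proved a Lipschitz
response to demand, and we do not know whether the limiting response is analytic.

\appendix

\section{Proof of the Zero-Free Theorem}\label{S:appA}

We first construct the change of variable. Let $g(z)=(2\pi)^{-1/2}e^{-z^2/2}$ and
$\omega\ge2$. Define an entire function $\varphi$ by
\[
\varphi(0)=0,\qquad\varphi'(z)=\frac1\omega\int_{-\omega}^\omega g(z-t)\,dt .
\]
On $\R$ the function $\varphi'$ is even and positive, with integral $2$. Hence
$\varphi$ is a diffeomorphism from $\R$ onto $(-1,1)$. Differentiation gives
\begin{equation}\label{E:m}
\frac{\varphi''(z)}{\varphi'(z)}=-z+\mathfrak m(z),\qquad
\mathfrak m(z)=\frac{\int_{-\omega}^\omega t\,e^{zt-t^2/2}\,dt}
{\int_{-\omega}^\omega e^{zt-t^2/2}\,dt}.
\end{equation}

\begin{lemma}\label{L:phi}
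Let $s_0=\min(1/\omega,r)$ and $\mathcal S=\{|\operatorname{Im}z|<s_0\}$. On
$\mathcal S$ the function $\mathfrak m$ is holomorphic, $|\mathfrak m|\le2\omega$ and
$|\varphi'|\le1$. Moreover $\varphi(\mathcal S)\subset\D$, and for real $x$,
\begin{equation}\label{E:curv}
\max\Big\{\omega|\varphi''(x)|,\ \tfrac12e^{-\omega^2/2}\Big\}
\le1-\mathfrak m'(x)\le1 .
\end{equation}
\end{lemma}

\begin{proof}
For $z=x+\ii y\in\mathcal S$ and $|t|\le\omega$ we have $\cos(yt)>1/2$. So the real
part of the denominator in \eqref{E:m} is at least half its value at $x$, which
proves the claims about $\mathfrak m$. Also
$|\varphi'(z)|\le e^{y^2/2}/\omega\le1$, and hence $|\varphi(z)-\varphi(x)|<r$.

By symmetry it is enough to prove \eqref{E:curv} for $x\ge0$. Let $\psi$ be the
probability density on $[-\omega,\omega]$ proportional to $g(x-t)$. Its mean is
$\mathfrak m=\mathfrak m(x)$ and its variance is $\mathfrak m'(x)\ge0$. Since
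$\psi'(t)=(x-t)\psi(t)$, integrating $(t-\mathfrak m)\psi'$ by parts yields
\[
1-\mathfrak m'(x)=(\omega-\mathfrak m)\psi(\omega)+(\omega+\mathfrak m)\psi(-\omega).
\]
A density supported to the left of $\omega$ and bounded by $M$ has mean at most
$\omega-1/(2M)$. Therefore
\[
1-\mathfrak m'(x)\ge\frac{\psi(\omega)}{2\max\psi}
=\frac{g(x-\omega)}{2\max_{|t|\le\omega}g(x-t)} .
\]
The right side is $1/2$ for $x\ge\omega$, and is $\frac12e^{-(\omega-x)^2/2}$ for
$0\le x\le\omega$. It is also at least $g(x-\omega)$, because $2\max g<1$. Finally,
$\omega|\varphi''(x)|=g(x-\omega)-g(x+\omega)\le g(x-\omega)$.
\end{proof}

Concavity gives estimates in $\ell^2$, but each agent must be kept inside
$\mathcal S$. The next lemma connects the two norms. Products and absolute values of
vectors are taken coordinatewise. For a weight $\chi:X\to[0,\infty)$, put
\[
A_\chi(j,k)=|\chi_j-\chi_k|\,A(j,k).
\]

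\begin{lemma}\label{L:norm}
Let $A$ be a falloff kernel and $\alpha>0$. There are a family $\mathcal W$ of
weights, and a constant $\kappa$ depending only on $\alpha$ and the data, such that
the norm $N(v)=\sup_{\chi\in\mathcal W}\|\chi v\|_2$ on $\ell^\infty(X)$ satisfies
\begin{equation}\label{E:norm}
\kappa^{-1}\|v\|_\infty\le N(v)\le\|v\|_\infty,\qquad
\big\|A_\chi|v|\big\|_2\le\alpha N(v)\quad(\chi\in\mathcal W).
\end{equation}
Consequently, if $T$ is a $\Lambda\times\Lambda$ matrix with
$|T_{jk}|\le\theta A(j,k)$ for $j\ne k$, and vectors are extended by zero outside
$\Lambda$, then
\begin{equation}\label{E:transfer}
N(Tv)\le\big(\|T\|_{2\to2}+\theta\alpha\big)N(v).
\end{equation}
\end{lemma}

\begin{proof}
Inequality \eqref{E:transfer} follows from \eqref{E:norm} and the pointwise bound
$|\chi Tv-T(\chi v)|\le\theta A_\chi|v|$.

Suppose first that there is no $J$ term. By \eqref{E:growth},
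$|B(i,2R_t)|\le D|B(i,R_t)|$ with $D=e^2\Gamma(1)$, and we may assume $D\ge1$. If
$i\in B(j,R_t)$, then $B(j,R_t)\subset B(i,2R_t)$. Thus the column sums of $M_t$ are
at most $D$. Its row sums are $1$, so $\|M_t\|_{2\to2}\le\sqrt D$.

Choose $\eta>0$ with $K\sqrt D(e^\eta-1)=\alpha/2$. Let $\chi_{i,0}$ be the indicator
of $\{i\}$. For $1\le s\le m$, let $\chi_{i,s}$ be the function
$e^{-\eta\dist(i,\cdot)/R_s}$ divided by its $\ell^2$ norm. Put
$a_s(v)=\sup_{i\in X}\|\chi_{i,s}v\|_2$, so that $a_s(v)\le a_0(v)=\|v\|_\infty$. By
\eqref{E:growth}, for $t\ge1$ we have pointwise
\begin{equation}\label{E:avg}
M_t(|v|^2)\le\Gamma_1^2\,a_t(v)^2,\qquad\Gamma_1^2=e^{2\eta}\Gamma(2\eta).
\end{equation}

Fix $\chi=\chi_{i,s}$. We bound the contribution of each range $t$ to
$\|A_\chi|v|\|_2$. If $t\le s$, then $|\chi_j-\chi_k|\le(e^\eta-1)\chi_k$ wherever
$M_t(j,k)\ne0$. The contribution is at most $\rho_t\sqrt D(e^\eta-1)a_s(v)$.

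If $t>s$, use $|\chi_j-\chi_k|\le\chi_j+\chi_k$. The Cauchy--Schwarz inequality and
\eqref{E:avg} give
\[
\big\|\chi M_t|v|\big\|_2\le\Gamma_1a_t(v),\qquad
\big\|M_t(\chi|v|)\big\|_2^2\le\sum_jM_t(\chi^2)_j\,M_t(|v|^2)_j
\le D\Gamma_1^2a_t(v)^2 .
\]
With $\Gamma_2=(1+\sqrt D)\Gamma_1$, we conclude that
\begin{equation}\label{E:tri}
\big\|A_\chi|v|\big\|_2\le\frac\alpha2a_s(v)+\Gamma_2\sum_{t>s}\rho_ta_t(v).
\end{equation}

Only longer ranges occur in the last sum, so it can be absorbed by rescaling the
weights. Set $c_s=\prod_{t>s}(1+2\Gamma_2\rho_t/\alpha)$. Then
$1\le c_s\le\kappa:=e^{2\Gamma_2K/\alpha}$, and telescoping gives
\[
\Gamma_2\sum_{t>s}\rho_tc_t=\frac\alpha2(c_s-1).
\]
Take $\mathcal W=\{\chi_{i,s}/c_s\}$, so that $N=\max_sa_s/c_s$. The first part of
\eqref{E:norm} is immediate. Since $a_t\le c_tN$, the right side of \eqref{E:tri} is
at most $\alpha c_sN(v)$, which is the second part.

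Now let $X=\Z^d$, with a $J$ term. Choose $R\ge1$ so that the restriction $J'$ of $J$
to $|x|_\infty>R$ has mass at most $\alpha/4$. The rest of $J$ is dominated by
$(2R+1)^dK$ times the average over balls of radius $R$. Add this range, and apply the
case already proved with $\alpha/2$ and larger $K$ and $\Gamma$. The resulting norm
$N$ is translation invariant. Hence both $\|\chi(J'*|v|)\|_2$ and
$\|J'*(\chi|v|)\|_2$ are at most $\alpha N(v)/4$, and \eqref{E:norm} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Put
\[
K_0=\max(1,\beta_0K),\qquad\omega=2K_0,\qquad
\mu=\tfrac14e^{-\omega^2/2},\qquad\lambda=K_0+2 .
\]
Take $\varphi$ as above, acting on vectors coordinatewise. Take $N$ and $\kappa$ from
Lemma~\ref{L:norm} with $\alpha=\mu/(2\beta_0)$.

\emph{Step 1: contraction at real points.}
For $z\in\mathcal S^\Lambda$, let
\[
H_j(z)=\mathfrak m(z_j)+\beta\varphi'(z_j)\,(\partial_jV)(\varphi(z)).
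\]
By Lemma~\ref{L:phi} and Axiom~\ref{A:analytic}, $H_j$ is holomorphic and
$|H_j|\le3\omega$. It is real on $\R^\Lambda$. For $x\in\R^\Lambda$, write
\[
T(x):=(\lambda-1)I+DH(x)=\lambda I-\operatorname{diag}(d_j)-P,
\]
where
\[
d_j=1-\mathfrak m'(x_j)-\beta\varphi''(x_j)\,\partial_jV,\qquad
P_{jk}=-\beta\varphi'(x_j)\varphi'(x_k)\,\partial_j\partial_kV,
\]
and the derivatives of $V$ are evaluated at $\varphi(x)$.

By \eqref{E:curv}, $|\beta\varphi''(x_j)\partial_jV|\le(1-\mathfrak m'(x_j))/2$, so
$\mu\le d_j\le3/2$. By Axiom~\ref{A:concave} the symmetric matrix $P$ is positive
semidefinite, and by Axiom~\ref{A:falloff} its absolute row sums are at most $K_0$.
The spectrum of $T(x)$ therefore lies in $[0,\lambda-\mu]$. The off-diagonal entries
of $T(x)$ are bounded by those of $\beta_0A$, so \eqref{E:transfer} gives
\begin{equation}\label{E:contract}
N(T(x)v)\le(\lambda-\mu/2)N(v)\qquad(x,v\in\R^\Lambda).
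\end{equation}

If $0<\|v\|_\infty\le s_0/2$, the function $u\mapsto H_j(x+uv)$ is holomorphic and
bounded by $3\omega$ on the disc $|u|<s_0/\|v\|_\infty$. Cauchy's estimates, used in
its Taylor series at $u=\ii$, give
\begin{equation}\label{E:taylor}
\|\operatorname{Im}H(x+\ii v)-DH(x)v\|_\infty\le C_1\|v\|_\infty^2,
\qquad C_1=6\omega/s_0^2 .
\end{equation}
We now fix
\[
\sigma=\min\Big(\frac{s_0}2,\frac\mu{8\kappa C_1}\Big),\qquad
\epsilon=\frac{\mu\sigma}{24\kappa}.
\]
These depend only on $\beta_0$ and the data.

\emph{Step 2: the complex dynamics stays in the strip.}
Let $\|\Psi\|'\le\epsilon$. With $*$ denoting complex conjugation, put
\[
\Psi_1(q)=\frac{\Psi(q)+\Psi(q^*)^*}2,\qquad
\Psi_2(q)=\frac{\Psi(q)-\Psi(q^*)^*}{2\ii},\qquad
\Psi^\zeta=\Psi_1+\zeta\Psi_2 .
\]
For $|\zeta|<2$, the function $\Psi^\zeta$ is holomorphic with
$\|\Psi^\zeta\|'\le3\epsilon$. It is real on $\Omega$ when $\zeta$ is real, and it
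equals $\Psi$ at $\zeta=\ii$. With independent \emph{real} Wiener processes $W_j$,
consider
\begin{equation}\label{E:complex}
dz_j=\Big[-z_j+H_j(z)+\varphi'(z_j)(\partial_j\Psi^\zeta)(\varphi(z))\Big]dt
+\sqrt2\,dW_j,\qquad z(0)=0 .
\end{equation}
For each continuous path $W$, this is an ordinary differential equation for
$z-\sqrt2\,W$. The drift is $-z$ plus a bounded term, so the solution continues for
as long as it stays away from the boundary of $\mathcal S^\Lambda$.

Write $z=x+\ii v$, and suppose that $\|v\|_\infty$ first equals $\sigma$ at a time
$t_1$. On $[0,t_1]$, \eqref{E:taylor} gives
\[
\dot v=-\lambda v+T(x)v+\mathfrak e,\qquad
\|\mathfrak e\|_\infty\le C_1\sigma^2+3\epsilon\le\frac{\mu\sigma}{4\kappa}.
\]
Hence
\[
v(t)=\int_0^te^{-\lambda(t-u)}\big[T(x(u))v(u)+\mathfrak e(u)\big]du .
\]
Let $N_1$ be the maximum of $N(v(t))$ on $[0,t_1]$. By \eqref{E:contract},
\[
\lambda N_1\le(\lambda-\mu/2)N_1+\frac{\mu\sigma}{4\kappa}.
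\]
So $\|v(t_1)\|_\infty\le\kappa N_1\le\sigma/2$, a contradiction. For every path $W$
and every $|\zeta|<2$, the solution therefore exists for all time and satisfies
$\|v\|_\infty<\sigma$. Since the vector field is holomorphic in $(z,\zeta)$, the
solution $z(t)$ is holomorphic in $\zeta$.

\emph{Step 3: continuation from real perturbations.}
For $f$ bounded and holomorphic on $\D^\Lambda$, let
$f_t(\zeta)=\E f(\varphi(z(t)))$. This is holomorphic on $|\zeta|<2$ and bounded by
$\sup|f|$.

For real $\zeta$ the process \eqref{E:complex} is real. By \eqref{E:m}, its drift is
the logarithmic gradient of
\[
\exp\big[(\beta V+\Psi^\zeta)(\varphi(x))\big]\prod_j\varphi'(x_j).
\]
The Langevin diffusion of a smooth, positive, integrable density, with drift of at
most linear growth, converges in total variation to the normalized density
\cite[Theorem 2.1]{RT}. The substitution $q=\varphi(x)$ thus shows that
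$f_t(\zeta)\to\br f_{\Psi^\zeta}$ as $t\to\infty$, for $-2<\zeta<2$.

By Vitali's theorem, $f_t$ converges on the whole disc to a holomorphic function
$f_\infty$ with $|f_\infty|\le\sup|f|$. By the identity theorem,
\begin{equation}\label{E:identity}
\int_\Omega f\,e^{\beta V+\Psi^\zeta}dq=f_\infty(\zeta)\,\mathcal Z(\Psi^\zeta)
\qquad(|\zeta|<2).
\end{equation}
Apply this to $f=\Psi_2$, which is bounded because $\D^\Lambda$ is bounded and
convex. The left side is then $\frac d{d\zeta}\mathcal Z(\Psi^\zeta)$, so
\[
\mathcal Z(\Psi^\zeta)=\mathcal Z(\Psi_1)\exp\int_0^\zeta f_\infty(u)\,du\ne0 .
\]
Setting $\zeta=\ii$ here and in \eqref{E:identity} proves both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:main}]
(i) Fix a real pair $(\beta,h)$. The potential $V_h=V+h\sum q_i$ satisfies the axioms
with $K+|h|$ in place of $K$. For $(\beta',h')$ in a complex polydisc about
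$(\beta,h)$ that does not depend on $n$, the function $\Psi=\beta'V_{h'}-\beta V_h$
has $\|\Psi\|'\le\epsilon$. Since $\Psi(0)=0$, we have $|\Psi|\le2n\epsilon$ on
$\D^\Lambda$. Then $\int_0^1\br\Psi_{t\Psi}\,dt$ is a holomorphic branch of
$\ln[\mathcal Z(\Psi)/\mathcal Z(0)]$, bounded by $2n\epsilon$. Also
$|\ln\mathcal Z(0)|\le n[\ln2+\beta(K+|h|)]$. The functions $\beta'F_n(\beta',h')$
are thus holomorphic and uniformly bounded on the polydisc, and Montel's and
Vitali's theorems give the result.

(ii) Take $f=q_i$ and $\Psi=\zeta\sum_j\pm q_j$, using the signs of the covariances.
Then $|\br f_\Psi|\le2$ for $|\zeta|\le\epsilon$. Apply Cauchy's estimate to the
derivative at $\zeta=0$.

(iii) Gibbs states exist by compactness. Fix a polynomial $f$, sets
$\Lambda_k\uparrow\Z^d$, and two arbitrary sequences of frozen decisions. Let
$\Delta_k(\beta)$ be the difference of the two expectations of $f$. By
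Theorem~\ref{T:main}, the $\Delta_k$ are holomorphic and uniformly bounded within
distance $\epsilon/K$ of $[0,\beta_0]$. Changing $q_j$ changes the conditional law of
$q_i$ by at most $4\beta J(i-j)$ in total variation. For small real $\beta$ these
bounds sum to less than one, so Dobrushin's uniqueness theorem \cite[Chapter 8]{G}
gives $\Delta_k(\beta)\to0$. By Vitali's theorem the same holds on $[0,\beta_0]$. The
frozen decisions were arbitrary, so the Dobrushin--Lanford--Ruelle equations show
that all Gibbs states agree on polynomials.
\end{proof}

\section{The Free Energy Under Local Competition}\label{S:appB}

Here we prove Theorem~\ref{T:local}. Formula \eqref{E:envelope} is obtained by a
block argument in the manner of \cite{LP}. We suppress $\beta$ from the notation.

Let $F^{(l)}(h)$ be the free energy of a cube of side $l$, with $b=0$ and free
boundary. Cut the torus into such cubes, and discard the leftover agents and the
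edges between cubes. This changes the free energy by at most $d\delta/l+o(1)$ as
$L\to\infty$. Taking $b=0$ shows that $F^0$ exists and that
$|F^0-F^{(l)}|\le d\delta/l$ for all $h$. For $b>0$, apply to the cut system the
identity
\[
h\bar q-b\bar q^2=(h-y)\bar q+\frac{y^2}{4b}-b\Big(\bar q-\frac y{2b}\Big)^2 ,
\]
with $y$ minimizing $F^{(l)}(h-y)+y^2/(4b)$. Dropping the last term bounds the free
energy of the cut system above by this minimum. For independent cubes in the field
$h-y$, the first-order condition says that $\bar q$ has mean $y/(2b)$, and its
variance tends to zero. Jensen's inequality therefore gives a matching lower bound.
Letting $l\to\infty$ proves \eqref{E:envelope}.

Put $\theta=\delta-\gamma/d$. Then
\[
\delta\sum_{\br{i,j}}q_iq_j-\gamma\sum_iq_i^2
=-\frac\delta2\sum_{\br{i,j}}(q_i-q_j)^2+d\theta\sum_iq_i^2 .
\]
If $\theta\le0$, the potential \eqref{E:local} is concave. It satisfies
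Axiom~\ref{A:analytic} uniformly in $L$. It satisfies Axiom~\ref{A:falloff} with
ranges $0,1,L$ and weights $2\gamma,3^d\delta,2b$. Corollary~\ref{C:main}(i) shows
that $F^b$ is analytic.

Now let $\theta>0$. We will show that for large $\beta$,
\begin{equation}\label{E:corner}
F^0(h)\ge F^0(0)+|h|/4\qquad(h\in\R).
\end{equation}
Take $b=h=0$ and $L\ge4$ even. Up to a constant, the potential is
\[
-\sum_{\br{i,j}}\Big[\frac\gamma{2d}(q_i-q_j)^2+\theta(1-q_iq_j)\Big].
\]
Call an edge \emph{bad} if $q_iq_j\le1/2$, and \emph{good} otherwise. Call a translate
of $\{0,1\}^d$ bad if it contains a bad edge. The measure is reflection positive in
planes through sites. The chessboard estimate \cite{FILS,Bi} says that $k$ given
distinct cubes are all bad with probability at most $\varepsilon^k$, where
$\varepsilon^n$ is the probability that all $n$ cubes are bad.

If all cubes are bad, there are at least $2^{1-d}n$ bad edges, each lowering the
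potential by at least $\theta/2$. For $\beta\ge1$, restricting every decision to
$[1-1/\beta,1]$ bounds the partition function below by $(C\beta)^{-n}$. Hence
$\varepsilon\le2C\beta\exp(-2^{-d}\theta\beta)$, which tends to zero uniformly in $L$.
Assign the edge from $x$ to $x+e_l$ to the cube $x+\{0,1\}^d$. Each cube receives $d$
edges, so $k$ given edges are all bad with probability at most $\varepsilon^{k/d}$.

Suppose that $i$ and $j$ lie in a common two-dimensional coordinate plane and are not
joined in it by good edges. The edges of that plane which leave the good cluster of
$i$ are bad, and their duals decompose into simple circuits. One of these circuits
either encloses $i$ or $j$, or winds around the torus and has length at least $L$.
There are at most $Ck^24^k$ such circuits of length $k$. The probability of this
event is thus at most $C\sum_{k\ge1}k^24^k\varepsilon^{k/d}$, which is below
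$1/(10d)$ for large $\beta$.

Any two agents are linked by at most $d$ steps within coordinate planes, so they are
joined by good edges with probability at least $9/10$. Along a good path all
decisions have the same sign and modulus above $1/2$. Therefore
$\br{q_iq_j}\ge\frac9{40}-\frac1{10}=\frac18$ for $i\ne j$, and so
$\br{\bar q^2}\ge1/9$. By symmetry, each of the events $\bar q\ge1/4$ and
$\bar q\le-1/4$ has probability at least $\frac12(\frac19-\frac1{16})$. Since
\[
F^0(h)-F^0(0)=\lim_{L\to\infty}\frac1{\beta n}\ln\br{e^{\beta hn\bar q}},
\]
this proves \eqref{E:corner}.

For $|h|\le b/2$ and every $y$, we have $y^2/(4b)\ge h^2/(4b)-|h-y|/4$. By
\eqref{E:corner}, the minimum in \eqref{E:envelope} is then attained at $y=h$:
\[
F^b(h)=F^0(0)+\frac{h^2}{4b}\qquad(|h|\le b/2).
\]
If $F^b$ were real analytic on $\R$, this formula would hold for all $h$. That is
impossible, because $|\bar q|\le1$ makes $F^b$ Lipschitz in $h$. \qed

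\section{Proof of the Relaxation Bounds}\label{S:appC}

Here we prove Theorem~\ref{T:dyn}. Put $v=q-q'$, which is continuous and of bounded
variation. Then $G(q)-G(q')=Tv$, where $T=T(t)$ is the average of $DG$ over the
segment from $q'$ to $q$. We have $|T_{ij}|\le A(i,j)$, and monotonicity gives
$z\cdot Tz\le0$ for all $z$. Reflection can only decrease $|v_i|$. This has two
consequences. First, by Gronwall's inequality,
\[
|v(t)|\le w(t):=e^{tA}|v(0)|
\]
in each coordinate. Second,
\begin{equation}\label{E:energy}
v_i(t)^2=v_i(0)^2+2\int_0^tv_i(Tv)_i\,du-\mathcal R_i(t),
\end{equation}
where $\mathcal R_i$ is nondecreasing and $\mathcal R_i(0)=0$. In particular,
$\|v\|_2$ is nonincreasing.

Suppose $G_i(0)\ge0$, so that $G_i\ge-K$ on $\Omega$; the other case is symmetric.
The event $\nu W_i(\tau)>\sqrt5$ has probability $p$. Since $\sqrt5>2+K\tau$, on this
event both $q_i$ and $q_i'$ visit $1$ during $[0,\tau]$. We have $v_i\ge0$ when
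$q_i=1$, and $v_i\le0$ when $q_i'=1$. So $v_i$ vanishes at some time in $[0,\tau]$.
Evaluate \eqref{E:energy} at that time, and use $|v_i(Tv)_i|\le w_i\dot w_i$. This
gives $\mathcal R_i(\tau)\ge2v_i(0)^2-w_i(\tau)^2$ on the event. Since
$\mathcal R_i\ge0$ always,
\[
\E\mathcal R_i(\tau)\ge p\big(2v_i(0)^2-w_i(\tau)^2\big).
\]
For any weight $\chi$, the inequality $(\chi v)\cdot T(\chi v)\le0$ gives
$\sum_i\chi_i^2v_i(Tv)_i\le\|\chi w\|_2\|A_\chi w\|_2$. Multiplying \eqref{E:energy}
by $\chi_i^2$ and summing, we obtain
\begin{equation}\label{E:step}
\E\|\chi v(\tau)\|_2^2\le(1-2p)\|\chi v(0)\|_2^2+p\|\chi w(\tau)\|_2^2
+2\int_0^\tau\|\chi w\|_2\|A_\chi w\|_2\,dt .
\end{equation}

(i) Take $\chi\equiv1$, so that $A_\chi=0$. Since $\|A\|_{2\to2}\le K$ and
$e^{2K\tau}=e^{2/5}<3/2$, the right side of \eqref{E:step} is at most
$(1-p/2)\|v(0)\|_2^2$. The Markov property gives the first assertion. Thus the
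evolution over time $\tau$ contracts the quadratic Wasserstein distance
$\mathsf W_2$ by the factor $1-p/4$, and it has a unique fixed point $\pi$. It
commutes with the evolution over any other time, so $\pi$ is stationary.

For total variation we use the coupling by change of measure of \cite{ATW}. Add to
$q'$ the drift $\tau^{-1}\|x-y\|_2\,v/\|v\|_2$ until the two processes meet. By
monotonicity they meet by time $\tau$. By Girsanov's theorem, the relative entropy
between the laws at time $\tau$ of \eqref{E:dyn} started from $x$ and from $y$ is at
most $\|x-y\|_2^2/(2\nu^2\tau)$. By Pinsker's inequality, their total variation
distance is at most $\|x-y\|_2/(2\nu\sqrt\tau)$. Apply this after running the
synchronous coupling for time $t-\tau$, with $q'(0)$ distributed as $\pi$. Since
$\Omega$ has diameter $2\sqrt n$, the stated bound follows.

(ii) Let $\pi_h$ be the stationary state of the shifted game. Start the shifted and
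unshifted processes at the same point, with the same noise. By monotonicity they are
within distance $\tau|h|\sqrt n$ at time $\tau$. Hence
\[
\mathsf W_2(\pi,\pi_h)\le(1-p/4)\,\mathsf W_2(\pi,\pi_h)+\tau|h|\sqrt n .
\]
The function $\bar q$ has Lipschitz constant $n^{-1/2}$, and the claim follows.

(iii) Choose $\alpha>0$ so small that $(p+2\tau\alpha)e^{2\tau(K+\alpha)}\le3p/2$,
and take $\mathcal W$ and $N$ from Lemma~\ref{L:norm}. Let
$\hat v_i(t)=(\E v_i(t)^2)^{1/2}$. Apply \eqref{E:step} conditionally on the state at
time $k\tau$, and take expectations. By the Cauchy--Schwarz and Minkowski
inequalities, we may replace $v(0)$ on the right by $\hat v(k\tau)$, and $w(t)$ by
$e^{tA}\hat v(k\tau)$. By \eqref{E:transfer}, the latter has norm $N$ at most
$e^{t(K+\alpha)}N(\hat v(k\tau))$. Since $p<1/2$, the supremum over
$\chi\in\mathcal W$ and \eqref{E:norm} give
\begin{align*}
N\big(\hat v((k+1)\tau)\big)^2
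&\le\big[1-2p+(p+2\tau\alpha)e^{2\tau(K+\alpha)}\big]N(\hat v(k\tau))^2\\
&\le(1-p/2)\,N(\hat v(k\tau))^2 .
\end{align*}
Between multiples of $\tau$, $\|\hat v\|_\infty$ grows by at most the factor
$e^{K\tau}$. As $\|v(0)\|_\infty\le2$, the assertion holds with
$C=4\kappa^2e^{2/5}$. \qed

\end{document}
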